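# A short proof of the Markovian bias of recursive models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hammer, Tiňo and Micheli (7) proved that recursive neural networks (RecNNs) with small weights and definite memory tree models approximate each other uniformly on trees of arbitrary height. We give a shorter, self-contained proof under the same hypotheses. In one direction, the distance $\rho$ from a recursive function with contraction parameter $C<1$ to the definite memory models satisfies $\rho\le C\rho$, so it is zero. In the other, the states of a small weight network are written in closed form. They are vertices of a box, so the output layer can be written down as well. The learnability theorems of (7) follow from the same contraction inequality, and one of their hypotheses turns out to be unnecessary.

**Keywords:** Recursive Networks, Small Weights, Definite Memory, Contraction Principle

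## 1. Introduction

Recursive neural networks compute on a labeled tree by applying one transition function at every node, from the leaves to the root (2, 9). On sequences they reduce to recurrent networks, for which long-range dependencies are hard to learn (1). Training normally starts from small weights, so one would like to know what such networks can compute in that regime.

For sequences, experiments point to Markovian behavior (11), and Hammer and Tiňo (6) proved an equivalence with definite memory machines. Hammer, Tiňo and Micheli (7) extended it to trees; see also (12). Their main result has two halves. First, every contractive recursive model with a totally bounded state space is uniformly close to a model which reads finitely many levels of the tree and distinguishes finitely many labels (7, Theorem 9). Nothing is assumed about the label set or about how the transition depends on the label. Second, every Markovian model over a finite alphabet is approximated by a contractive RecNN (7, Theorem 12).

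The proof in (7) is the simplest proof of the full equivalence known to us. For the first half it bounds the truncation error by one induction. A second induction, with a geometric series, transfers covers of transition functions to covers of recursive functions. It then quantizes the states, and finally the labels. For the second half it builds a register indexed by an enumeration of the nodes, treats $\sigma(0)=0$ and $\sigma(0)\neq0$ separately, and takes the output layer from approximation or interpolation theorems for feedforward networks. Later work on reservoir computing has similar ingredients: the Markovian behavior of contractions on trees (3), perturbation bounds for contractive systems (5), and delay lines combined with universal approximation (4).

Our proof of the first half follows no error through the tree. We observe that one step of the recursion, followed by rounding, turns a definite memory model into another one. The step shrinks the error by the factor $C$, so the infimum of the errors is zero. Both inductions, the covers of function classes and the choice of a memory length disappear. For the second half, a suitable initial context makes each neuron take only two values, given by a formula. No case distinction and no approximation theorem is needed.

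Several ideas are borrowed. Grouping labels by finite transition tables, and using one neuron per position and symbol, come from (6, 7). The inequality $\rho\le C\rho$ is a form of the classical fact that a nonempty closed invariant set of a contraction contains its fixed point (10, Section 3.2). Fixed point arguments are also familiar in reservoir computing (5). Using one threshold unit per Boolean pattern goes back to (8). Our contributions are the application of the invariance argument to definite memory models and the closed form of the states.

Section 2 fixes the notation. Sections 3 and 4 prove the two halves, and Section 5 treats learnability. No proof relies on a cited result.

## 2. Models on trees

Fix a fan-out $k\ge1$ and a nonempty label set $X$. The set $X_k^*$ of finite trees consists of the empty tree $\xi$ and all $x(t_1,\dots,t_k)$ with $x\in X$ and $t_j\in X_k^*$. The truncation $T_L$ keeps the top $L$ levels:
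$$T_0(t)=T_L(\xi)=\xi,\qquad T_{L+1}(x(t_1,\dots,t_k))=x(T_L(t_1),\dots,T_L(t_k)).$$
For a map $Q$ on $X$, the tree $\tilde Q(t)$ is obtained by applying $Q$ to every label of $t$. We write $|u-u'|$ for the distance in any metric space and $|\varphi-\psi|_\infty$ for the supremum distance between functions. Real vector spaces carry the maximum norm.

**Definition 1** *A function $h$ on trees is* Markovian *with memory length $L$ if $h=h\circ T_L$. A function $\varphi$ on $X_k^*$ is* definite *if, for some $L$ and some map $Q$ from $X$ to a finite set, $\varphi(t)$ depends only on $T_L(\tilde Q(t))$.*

A definite function takes finitely many values. Replacing each value of $Q$ by one of its preimages, we may assume that $Q$ maps onto a finite set $\Sigma\subset X$ and fixes its elements. Then $\varphi=h\circ\tilde Q$, where the restriction $h$ of $\varphi$ to $\Sigma_k^*$ is Markovian. Definite functions are therefore exactly the definite memory tree models of (7), preceded by a quantization of the labels.

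**Definition 2** *Assume $U$ is a metric space, $y\in U$ and $f:X\times U^k\to U$. The* recursive function *$\tilde f_y:X_k^*\to U$ with initial context $y$ is given by*
$$\tilde f_y(\xi)=y,\qquad \tilde f_y(x(t_1,\dots,t_k))=f(x,\tilde f_y(t_1),\dots,\tilde f_y(t_k)).$$
*We call $f$ a* contraction *with parameter $C\in(0,1)$ if, for all arguments,*
$$|f(x,u_1,\dots,u_k)-f(x,u_1',\dots,u_k')|\le C\max_j|u_j-u_j'|.$$

**Definition 3** *A* RecNN *with activation $\sigma:\mathbb R\to\mathbb R$, labels in $\mathbb R^n$ and states in $\mathbb R^p$ computes $g\circ\tilde f_y$, where*
$$f(x,u_1,\dots,u_k)=\sigma\Big(W_0x+\sum_{j=1}^kW_ju_j+b\Big),\qquad g(u)=M_1\sigma(M_2u+d_1)+d_2.$$
*Here $W_j,M_i$ are matrices, $b,d_i$ are vectors, and $\sigma$ acts on each coordinate.*

## 3. Small weight RecNNs are limits of definite memory models

Assume $f$ is a contraction with parameter $C$, and fix $y\in U$. For any $\varphi:X_k^*\to U$, let $\Phi\varphi$ be the function which uses $\varphi$ on the subtrees and $f$ at the root:
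$$(\Phi\varphi)(\xi)=y,\qquad(\Phi\varphi)(x(t_1,\dots,t_k))=f(x,\varphi(t_1),\dots,\varphi(t_k)).$$
Comparing this with Definition 2 gives at once
$$|\tilde f_y-\Phi\varphi|_\infty\le C\,|\tilde f_y-\varphi|_\infty.\tag{$*$}$$
This is the only estimate needed for the first half of the equivalence (7, Theorem 9).

**Theorem 4** *Assume $U$ is totally bounded, $f:X\times U^k\to U$ is a contraction, $g:U\to Y$ is Lipschitz continuous, $y\in U$ and $\epsilon>0$. Then there are a finite set $\Sigma\subset X$, a map $Q:X\to\Sigma$ and a Markovian function $h:\Sigma_k^*\to Y$ such that*
$$|g\circ\tilde f_y(t)-h(\tilde Q(t))|\le\epsilon\quad\text{for all }t\in X_k^*.$$

**Proof** Let $\rho$ be the infimum of $|\tilde f_y-\varphi|_\infty$ over all definite $\varphi:X_k^*\to U$. It is finite, since constants are definite and $U$ is bounded.

Take a definite $\varphi$, with label map $Q$, memory length $L$ and finite range $V$. Given $\delta>0$, total boundedness provides a map $q$ from $U$ to a finite subset $N$ which moves no point by more than $\delta$. The value of $q\circ\Phi\varphi$ at $x(t_1,\dots,t_k)$ is determined by $\varphi(t_1),\dots,\varphi(t_k)$ and the table
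$$R_x:V^k\to N,\qquad v\mapsto q(f(x,v)).$$
There are only finitely many maps $V^k\to N$. Hence $q\circ\Phi\varphi$ is definite, with label map $x\mapsto(Q(x),R_x)$ and memory length $L+1$. By $(*)$,
$$\rho\le|\tilde f_y-q\circ\Phi\varphi|_\infty\le C\,|\tilde f_y-\varphi|_\infty+\delta.$$
Taking the infimum over $\varphi$ and $\delta$ gives $\rho\le C\rho$, so $\rho=0$.

Since $g$ is Lipschitz continuous, some definite function $g\circ\varphi$ is within $\epsilon$ of $g\circ\tilde f_y$. It has the required form by the remark after Definition 1. $\square$

Explicit sizes can be read off if they are wanted. Start from a constant in $N$ and repeat the step $L$ times, with the same $q$ and with tables on $N^k$. This gives memory length $L$, at most $|N|^{|N|^k}$ symbols, and a state error of at most $C^L\operatorname{diam}U+\delta/(1-C)$.

The truncation bound (7, Theorem 5) was not used above, but it also follows from $(*)$.

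**Corollary 5** *Assume $U$ has finite diameter $C_0$, $f$ is a contraction with parameter $C$, and $g$ has Lipschitz constant $C_1$. Then for every $L$,*
$$|g\circ\tilde f_y-g\circ\tilde f_y\circ T_L|_\infty\le C_1C_0C^L.$$

**Proof** We have $\tilde f_y\circ T_{i+1}=\Phi(\tilde f_y\circ T_i)$. Apply $(*)$ $L$ times. $\square$

These results apply to RecNNs whose activation is bounded and has Lipschitz constant $K$. For example, $K=1/4$ for the logistic function and $K=1$ for $\tanh$. The set $U=\sigma(\mathbb R)^p\cup\{y\}$ is totally bounded and $g$ is Lipschitz continuous. If all entries of $W_1,\dots,W_k$ have absolute value below $1/(Kkp)$, then $f$ is a contraction. The labels may range over all of $\mathbb R^n$.

## 4. Small weights suffice for every definite memory model

As in (7), the symbols of a finite alphabet $\Sigma$ are presented as the unit vectors of $\mathbb R^n$. The activation $\sigma$ is strictly increasing, has Lipschitz constant $K$, and has finite limits $a_-<a_+$ at $-\infty$ and $+\infty$. The following is the second half of the equivalence (7, Theorem 12).

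**Theorem 6** *Assume $h:\Sigma_k^*\to\mathbb R^m$ is Markovian, $\epsilon>0$ and $0<\delta<1/K$. Then there is a RecNN with $|h-g\circ\tilde f_y|_\infty\le\epsilon$ on $\Sigma_k^*$ whose transition function is a contraction with all weights in $\{0,\delta\}$.*

**Proof** Let $L\ge1$ be a memory length of $h$. Address nodes by words over $\{1,\dots,k\}$: the root has the empty address $\emptyset$, and $jw$ is node $w$ of the $j$th subtree. For words of length $|w|<L$ and $1\le a\le n$, let $\beta_{w,a}(t)$ be $1$ if $t$ has a node $w$ carrying the $a$th symbol, and $0$ otherwise. The bit vector $\beta(t)$ and the tree $T_L(t)$ determine each other.

Write $s^i$ for the $i$th iterate of $s(z)=\sigma(\delta z)$, and define the vector $e(t)$ by
$$e_{w,a}(t)=s^{|w|+1}(\beta_{w,a}(t)).$$
For $t=x(t_1,\dots,t_k)$ we have $\beta_{\emptyset,a}(t)=x_a$ and $\beta_{jw,a}(t)=\beta_{w,a}(t_j)$, so
$$e_{\emptyset,a}(t)=\sigma(\delta x_a),\qquad e_{jw,a}(t)=\sigma(\delta\,e_{w,a}(t_j)).$$
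These are the equations of a transition function $f$ in which each neuron has no bias and a single incoming weight $\delta$. Thus $f$ is a contraction with parameter $K\delta$, and $e=\tilde f_y$ for $y=e(\xi)$.

Since $s$ is injective, the two values of $e_{w,a}$ are distinct. So $\beta_{w,a}(t)$ is an affine function of $e_{w,a}(t)$. For each $\tau$ in the finite set $T_L(\Sigma_k^*)$, the Hamming distance
$$D_\tau(t)=\sum_{i:\,\beta_i(\tau)=0}\beta_i(t)+\sum_{i:\,\beta_i(\tau)=1}(1-\beta_i(t))$$
is therefore affine in $e(t)$. It is $0$ if $\tau=T_L(t)$ and at least $1$ otherwise. For every $\lambda>0$ we obtain an output function as in Definition 3, with one hidden unit per $\tau$, such that
$$g(e(t))=\sum_\tau h(\tau)\,\frac{\sigma\big(\lambda(\tfrac12-D_\tau(t))\big)-a_-}{a_+-a_-}.$$
As $\lambda\to\infty$, the fraction tends to $1$ for $\tau=T_L(t)$ and to $0$ for all other $\tau$. Hence the sum tends to $h(T_L(t))=h(t)$. The convergence is uniform, because the sum depends only on $T_L(t)$, which takes finitely many values. $\square$

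The number of state neurons, $p=n(1+k+\dots+k^{L-1})$, does not depend on $\delta$. For small $\delta$ the network therefore meets the weight bound at the end of Section 3. This completes the proof of the equivalence.

## 5. Learnability

The equivalence is used in (7) to prove generalization results by means of covering numbers and the fat-shattering dimension. We derive these results directly. As in (7), all functions and events are assumed to be measurable.

For a probability measure $P$, put $d_P(h,h')=\int|h-h'|\,dP$. Let $\hat d_m(h,h')$ be the mean of $|h-h'|$ over $m$ independent samples from $P$.

**Definition 7** *A class $\mathcal H$ of $[0,1]$-valued functions has* uniform convergence of empirical distances (UCED) *if, for every $\epsilon>0$,*
$$\lim_{m\to\infty}\ \sup_P\,P^m\big(\exists h,h'\in\mathcal H:\ |d_P(h,h')-\hat d_m(h,h')|>\epsilon\big)=0.$$

**Lemma 8** *Finite classes have UCED. Moreover, $\mathcal H$ has UCED if for each $\eta>0$ there is a class $\mathcal H_\eta$ with UCED which contains a uniform $\eta$-approximation of every member of $\mathcal H$.*

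**Proof** For a finite class, Chebyshev's inequality and the union bound show that the probability is at most $|\mathcal H|^2/(m\epsilon^2)$. For the second claim, replacing $h,h'$ by their approximations changes each of $d_P$ and $\hat d_m$ by at most $2\eta$. So a deviation above $5\eta$ in $\mathcal H$ forces one above $\eta$ in $\mathcal H_\eta$. $\square$

**Theorem 9** *Assume $U$ has finite diameter $C_0$. Assume $\mathcal F$ is a class of contractions $X\times U^k\to U$ with parameter $C$, and $\mathcal G$ is a class of functions $U\to[0,1]$ with Lipschitz constant $C_1$. Then $\mathcal H=\{g\circ\tilde f_y\mid g\in\mathcal G,\ f\in\mathcal F,\ y\in U\}$ has UCED in each of the following cases.*

*(a) The class $\{h\circ T_L\mid h\in\mathcal H\}$ has UCED for every $L$.*

*(b) $X$ is a totally bounded metric space, and all $f\in\mathcal F$ have Lipschitz constant $C_2$ in the label.*

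**Proof** Case (a) follows from Corollary 5 and Lemma 8.

For (b), fix $\delta>0$ and $L$. Choose a finite $\delta$-net of $X$, and let $Q$ send each label to the first net point within distance $\delta$. The function $\varphi=\tilde f_y\circ\tilde Q$ satisfies $|\Phi\varphi-\varphi|_\infty\le C_2\delta$. By $(*)$,
$$|\tilde f_y-\varphi|_\infty\le C\,|\tilde f_y-\varphi|_\infty+C_2\delta.$$
Together with Corollary 5, this gives
$$|h-h\circ T_L\circ\tilde Q|_\infty\le C_1\Big(\frac{C_2\delta}{1-C}+C_0C^L\Big)\quad\text{for all }h\in\mathcal H.$$
Round the values of $h\circ T_L\circ\tilde Q$ down to multiples of $\delta$. Only finitely many functions result, since $T_L\circ\tilde Q$ has finite range and does not depend on $h$. The total error tends to zero as $\delta\to0$ and $L\to\infty$, so Lemma 8 applies. $\square$

Case (a) contains Theorem 17 of (7). Case (b) contains Theorem 19 of (7), without its hypothesis that the non-recursive class $\mathcal G\circ\mathcal F$ has UCED.

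## 6. Conclusions

The equivalence of small weight RecNNs and definite memory tree models rests on two observations. Definite functions are preserved, up to arbitrarily fine rounding, by one step of the recursion, and for a contraction this forces the recursive function into their closure. Conversely, a bit passed along a chain of injective neurons can be recovered by an affine map, however small the weights are. The contraction inequality behind the first observation also yields the truncation bound and the learnability theorems.
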